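# Computing Exact Frequent Elements using Gossip in Optimal Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a gossip algorithm that finds exactly those items held by at least a fraction $\phi$ of the $N$ nodes of a network, together with their exact frequencies. Nodes do not know $N$, and can only push messages to uniformly random destinations. We assume a static network, reliable delivery, and item identifiers of $O(\log N)$ bits. With messages of $O(b\log N)$ bits, the algorithm converges with high probability after $O(\log N+1/(\phi b))$ transmissions per node, in both the synchronous and the asynchronous model. For $1/N\le\phi\le1/3$ and a universe of at least $N^2$ items, we prove a matching lower bound for every $b\ge1$, which holds even for the approximate problem. For $b=1$, the best earlier bound that we know of is $O(\phi^{-1}\log N)$.

## 1 Introduction

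In a large decentralized system, data is spread over many machines, none of which has a view of the whole. *Gossip* [1] lets such a system compute without maintaining a tree or a routing table: each node repeatedly sends a message to a random node. The cost of a gossip protocol depends on how many messages a node must send, and on how long they are.

We study the cost of identifying the *frequent elements* of the data, such as the most requested files in a peer-to-peer network. Lahiri and Tirthapura [2] introduced this problem for gossip, in two versions. With a relative threshold $\phi$, their algorithm separates frequencies of at least $\phi N$ from frequencies below $(\phi-\psi)N$, with error probability $\delta$. It uses $O(\log N)$ transmissions per node, each carrying $O(\psi^{-2}\log(1/\delta))$ items. With an absolute threshold $k$ and a gap $\lambda$, their algorithm exchanges $O(N^2k\lambda^{-2}\log(1/\delta)\log N)$ items in total. Neither algorithm gives a guarantee for frequencies inside the gap.

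We remove the gap, and at the same time reduce the cost to the optimum. Our algorithm has two layers. The upper layer reduces the problem to four successive batches of $O(1/\phi+\log N)$ integer sums. The lower layer computes $\Theta(\log N)$ exact sums at the asymptotic cost of spreading one rumor, so each message can spend only a constant number of bits on each sum. The difficulty is that a sender does not know what its receiver has already heard. We therefore let nodes refine fingerprints of estimates which they cannot themselves decode. A few nodes happen to see every stage of the refinement, and one of them decodes the result for everyone.

For identifiers of $O(\log N)$ bits, our contributions are as follows. The upper bounds hold with high probability, in both time models of [2].

- With messages of $O(b\log N)$ bits, all nodes learn the exact frequent elements and their frequencies in time $O(\log N+N/(kb))$ for an absolute threshold, and $O(\log N+1/(\phi b))$ for a relative threshold (Theorems 1 and 3). Time is measured in transmissions per node.
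- In particular, the $O(\log N)$ time of [2] is achieved with messages of $O(1/\phi+\log N)$ *bits*, in place of $O(\psi^{-2}\log(1/\delta))$ *items*.
- For a universe of at least $N^2$ items, and $k\le N/2$ or $1/N\le\phi\le1/3$, these running times are optimal for every $b$, even if a gap is allowed (Theorem 4).

These guarantees come at a price. The sketches of [2] tolerate duplicated and lost messages, whereas we need every message to be delivered exactly once, and the nodes and data to stay fixed. Our constants are large, and local computation is polynomial in $N$ with a large exponent. The results determine the asymptotic cost of the problem, and are not tuned for practice.

### 1.1 Related Work

After [2], Sacha and Montresor [3] and Çem and Özkasap [4] proposed protocols that average per-item counts by gossip. Cafaro, Epicoco and Pulimeno [5] gossip Space-Saving summaries. They obtain a gap $\psi$ with $O(1/\psi)$ counters per message and logarithmically many push-pull rounds.

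Exact answers can be assembled from known primitives. The push-sum protocol of Kempe, Dobra and Gehrke [6] counts the copies of one item in $O(\log N)$ rounds. Haeupler, Mohapatra and Su [7] compute an exact quantile in $O(\log N)$ rounds of push and pull. Every frequent item is among $O(1/\phi)$ evenly spaced quantiles, so together these give $O(\phi^{-1}\log N)$ rounds with $O(\log N)$-bit messages. This is the best earlier bound that we know of. We improve it by a factor of order $\min\{1/\phi,\log N\}$, using push alone.

Kuhn, Locher and Schmid [8] compute the mode, and Su and Vu [9] the most frequent items, in networks with fixed links. Su and Vu also approximate frequency moments by gossip. Bankhamer *et al.* [10] find the exact plurality among $d$ ordered opinions in time $O(d\log N)$ in population protocols, where the aim is to save memory. Amir *et al.* [11] count a population in time $O(\log^2N)$ with constant-size messages.

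Several of our ingredients are known. Sending a vector modulo a lattice appears in Lu and De Sa [12] and Davies *et al.* [13], where the receiver decodes using a nearby vector of its own. Our receivers need no such vector. Shrinking the quantization scale during averaging appears in Carli, Bullo and Zampieri [14] and in [11], and gossip with compressed messages is analyzed by Koloskova, Stich and Jaggi [15]. Recovering a number from residues of its successive doublings is the idea of Kitaev's phase estimation [16]. We also use network coding [17] with Haeupler's analysis [18], the potential function method of [6], hashed counters as in Count-Min [19], and syndrome decoding [20]. Our synchronization uses the standard ideas of phase clocks [21] and of estimating $\log N$ by a maximum of geometric variables [22].

### 1.2 Organization of the Paper

Section 2 defines the model. Section 3 presents the algorithm for an absolute threshold and its analysis. Section 4 treats the relative threshold and the lower bound, and Section 5 gives two extensions. Proofs that are sketched or omitted in the text are given in full in the appendix.

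## 2 Model

There are $N$ nodes, and node $i$ holds an item $m_i\in[m]$. The frequency of item $v$ is $f_v=|\{i:m_i=v\}|$. We fix integers $a,c\ge1$, assume $m\le N^a$, and aim at error probability $N^{-c}$. Constants may depend on $a$ and $c$, and $N$ is assumed to be sufficiently large in terms of them. Logarithms written $\log$ are to base 2.

The nodes start together, and know $m$, the threshold, and an integer $b\ge1$ that sets the message length. They do not know $N$ and have no identifiers. We use *uniform gossip*: a message goes to an independent, uniformly random node, which the sender neither chooses nor learns. Messages are delivered reliably, and nodes do not fail.

**Absolute Threshold.** Given an integer $1\le k\le N$, every node must output $\{(v,f_v):f_v\ge k\}$.

**Relative Threshold.** Given $0<\phi\le1$, every node must output $\{(v,f_v):f_v\ge\phi N\}$.

**Time Model.** In a *synchronous* round, every node may transmit one message. In an *asynchronous* round, a single uniformly random node may transmit, and nodes have no access to the round number. A *time unit* is one synchronous round or $N$ asynchronous rounds. All results apply to both models.

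**Performance Metrics.** The *convergence time* is the number of time units after which all nodes hold the correct output. The *communication complexity* is the number of bits sent until then.

## 3 Frequent Elements with an Absolute Threshold

The algorithm relies on a preliminary step and a procedure SUM, both described in Section 3.2. The preliminary step elects a leader, and gives all nodes the value $N$ and a common integer $L$ with
$$\log(Nm)\le L\le A\log N,\qquad A=2c+a+5. \tag{1}$$
In SUM, each node supplies a list of integers in $[0,2^{3L}]$, and all nodes learn the exact coordinatewise sums.

We first give the intuition. Let $K$ be about $\max\{L,N/k\}$. A sample of $O(KL)$ nodes contains every frequent item, but we can afford to count only $O(K)$ candidates. To prune the sample, we hash it into about $K\sqrt L$ cells, and discard the items that fall in lightly loaded cells. Most loads are small, so the loads of about $\sqrt L$ cells can be packed into one integer. Four hash functions leave only $O(K)$ distinct items, which we recover from their power sums and then count. Figure 1 gives the details.

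---

**Input:** Item $m_i$, threshold $k$, the common values $N$ and $L$

1. **Initialization**
   - (a) Let $K$ be the least power of two with $K\ge\max\{L,N/k\}$. Set $s=10K$ and $c_1=8(c+3)$.
   - (b) Let $g$ be the least power of two with $g^2\ge2^{c+11}c_1L$. Set $W=2c_1Lg$, and let $q$ be the least prime above $2^L$.
   - (c) Join the sample with probability $p=\min\{1,c_1L/k\}$.
2. **Gossip** (each step is one call to SUM)
   - (a) The leader draws and distributes four independent, $s$-wise independent hash functions from $[m]$ to $[K]\times\{0,\dots,g-1\}$. A value $(y,j)$ is a *cell*, with *group* $y$ and *position* $j$.
   - (b) For each function and group $y$, compute the number $n_y$ of sampled nodes whose item hashes to group $y$, and the sum $P_y$ of $W^{\text{position}}$ over those nodes. *Mark* cell $(y,j)$ if $n_y\ge W$, or if digit $j$ of $P_y$ in base $W$ is at least $pk/2$.
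   - (c) A sampled node, and its item, *survives* if the item's four cells are all marked. For $0\le j<2s$, sum $(m_i^j\bmod q)$ over the surviving nodes. Find a vector $(n'_v)\in\mathbb F_q^m$ with at most $s$ nonzero entries whose power sums $\sum_v n'_vv^j$ agree with these modulo $q$. Let $C$ be its support.
   - (d) Compute $f_v$ for each $v\in C$, by summing indicators over all nodes.
3. **Query**

   Report $(v,f_v)$ for every $v\in C$ with $f_v\ge k$.

**Fig. 1.** Algorithm at node $i$ for the exact frequent elements with an absolute threshold $k$

---

Each hash function is a random polynomial of degree less than $s$ over $\mathbb F_{2^{2L}}$, with its output cut to $\log(Kg)$ bits. The leader supplies the coefficients to SUM, and the other nodes supply zeros. Since $W^g=2^{O(\sqrt L\log L)}$, all summands lie in $[0,2^{3L}]$. The four calls involve $O(K)$ sums altogether.

### 3.1 Analysis

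For the next two lemmas, assume that the preliminary step and all calls to SUM succeed.

**Lemma 1. False Negative.** *With probability $1-O(N^{-c-1})$, every item with $f_v\ge k$ survives.*

*Sketch of proof:* A frequent item has at least $pk/2$ sampled copies. Each of its cells is therefore marked, either by its digit or by the overflow test. □

**Lemma 2. False Positive.** *No item with $f_v<k$ is reported. With probability $1-O(N^{-c-1})$, fewer than $s$ distinct items survive, and $C$ is the set of surviving items.*

*Sketch of proof:* Each function marks at most $5K$ cells. A union bound shows that no $s$ sampled items are confined to so few cells by all four functions. □

### 3.2 Analysis of the Gossip

We now construct SUM. We begin with a standard fact about rumors.

**Lemma 3.** *Suppose one node knows a rumor, and each transmission by an informed node passes it on independently with probability at least $1/2$. After $\tau$ time units, some node is uninformed with probability at most $N^2e^{-\tau/8}$.*

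**Phases.** Each opportunity to transmit is used either as a *tick* or for *work*. Synchronous rounds alternate between the two, and in the asynchronous model the sender tosses a fair coin. We measure tick time and work time by counting only rounds of the respective kind.

Node $i$ draws a positive integer $G_i$ with $\Pr[G_i>j]=2^{-j}$. It keeps a pair $(G,\ell)$, initially $(G_i,0)$, and sets $L=2G+\lceil\log m\rceil$ and $\Gamma=64(c+6)L$. It sends its pair at every tick, and increments the *stage* $\ell$ after making $\Gamma$ ticks in that stage. On receiving a lexicographically larger pair, it adopts that pair and restarts its tick count. If $G$ changes, the node also discards all its work.

Work messages are sent only in odd stages, which we call *phases*. They carry the sender's pair, and are ignored if the receiver has a different $G$. A node performs the local steps preceding a phase when it enters that phase or first receives a message from it. Any value that is undefined, or does not fit its allotted $O(L)$ bits, is replaced by zero. This happens only in work that is discarded or that we count as failed.

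**Lemma 4.** *With probability $1-O(N^{-c-1})$, all nodes agree on an $L$ satisfying (1) before any node with this $L$ starts work. Moreover, the first $N^2$ phases do not overlap, phase $j$ ends by time $O(jL)$, and each phase lasts $O(L)$ time and contains a* core *of at least $8(c+4)L$ work time units in which all nodes take part.*

From now on we condition on the $G_i$, on the division into ticks and work, and on all tick transmissions, assuming that Lemma 4 holds. The destinations in work rounds, and the senders in asynchronous work rounds, remain independent and uniform.

**Lemma 5.** *Each of the following takes one phase with $O(L)$-bit messages, and fails with probability $O(N^{-c-1})$: electing a uniformly random member of a nonempty set of nodes, and broadcasting $O(L^2)$ bits from one node.*

**Estimating a Mean.** Call $y\in\mathbb Z^L$ *short* if $\|y\|_1\le9L$.

**Lemma 6.** *There are a prime $q_0=2^{O(L)}$ and an additive map $H:\mathbb Z^L\to\mathbb F_{q_0}$ that is injective on short vectors. Both can be computed from $L$ alone.*

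We call $H(y)$ the *fingerprint* of $y$, and let $H^{-1}$ return the short preimage. Let $\mathrm{Round}(x)=\lfloor x+U\rfloor$, with a fresh uniform $U\in[0,1)^L$. Set $T=\lfloor L/(30A)\rfloor$, so that $2^T\le N^{1/30}$ and $2^T=N^{\Omega(1)}$.

Suppose each node holds a vector of norm at most 1, and let $\mu$ be their mean. A level-$t$ estimate is an integer vector close to $2^t\mu$. Adding eight independent estimates and dividing by four doubles the target, while the error stays bounded. The eight estimates differ by short vectors, so this step can be carried out on fingerprints alone. Given fingerprints $F_1,\dots,F_8$, define
$$\mathrm{Combine}(F_1,\dots,F_8)=2F_1+H\Big(\mathrm{Round}\Big(\tfrac14\sum_{j=1}^8H^{-1}(F_j-F_1)\Big)\Big). \tag{2}$$

---

**Input:** A vector $x_i\in\mathbb R^L$ with $\|x_i\|_2\le1$

1. **Initialization**

   $F(i,0)\leftarrow H(\mathrm{Round}(x_i))$.
2. **Gossip** (each fingerprint is sent with its level)
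   - (a) *First phase.* Send 64 copies of $F(i,0)$.
   - (b) *Second phase.* If at least eight level-0 messages arrived, Combine eight of them, chosen at random, to form $F(i,1)$. For $1\le t<T$, Combine the first eight level-$t$ messages to form $F(i,t+1)$, breaking ties at random. On forming $F(i,t)$ with $t<T$, append 64 copies to a queue. At each work opportunity, send the head of the queue, if any.
   - (c) *Third phase.* A node is *complete* if it formed all of $F(i,1),\dots,F(i,T)$. Elect a complete node $w$.
   - (d) *Fourth phase.* Node $w$ sets $Y_1=H^{-1}(F(w,1))$ and $Y_t=2Y_{t-1}+H^{-1}(F(w,t)-2F(w,t-1))$ for $2\le t\le T$. It broadcasts $Y_T$.
3. **Query**

   Return $\hat\mu=2^{-T}Y_T$.

**Fig. 2.** Algorithm at node $i$ for estimating a mean vector

---

**Lemma 7.** *With probability $1-O(1/N)$, all level-0 messages are sent, and at least $2^{-T}N$ nodes become complete.*

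*Sketch of proof:* As long as some level has carried fewer than $16N$ messages, half of the queues are nonempty. There are at most $64NT$ messages, so this cannot last throughout the core. □

**Lemma 8.** *With probability at least $1-N^{-1/3}$, all nodes in Figure 2 return the same $\hat\mu$, and $\|\hat\mu-\mu\|_2\le3L2^{-T}$.*

*Sketch of proof:* The ancestors of each of $w$'s fingerprints are likely to form a tree whose leaves are a random sample of the inputs. All errors in these trees then have $\ell_1$ norm at most $3L$, so every use of $H^{-1}$ in them is correct. □

**From Estimates to Exact Sums.** Figure 2 gives only a constant fraction of the digits we need. We obtain the rest by subtracting the estimate from each node's vector, letting the residuals cancel, and repeating.

For $y\ne0$, let $2^j$ be the largest power of two that is at most $\|y\|_2/\sqrt L$. Let $Q(y)$ be $2^j$ times an integer vector nearest to $y/2^j$, and let $Q(0)=0$. Then $\|Q(y)-y\|_2\le\|y\|_2/2$. The integer vector has $\ell_1$ norm at most $3L$, so $Q(y)$ can be sent as the exponent $j$ and one fingerprint.

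In a *mixing phase*, node $i$ holds a residual $r_i$. At each work opportunity, it sends $Q(r_i/2)$ and subtracts this from $r_i$. Receivers add what they get to their residuals. Write $\Phi=\sum_i\|r_i\|_2^2$ and $\bar r=\frac1N\sum_ir_i$.

**Lemma 9.** *A mixing phase preserves $\bar r$, and its final potential $\Phi'$ satisfies $E[\Phi']\le\Phi/N+O(NL)\|\bar r\|_2^2$.*

---

**Input:** A vector of $L$ integers in $[0,2^{3L}]$

1. **Initialization**

   $r_i\leftarrow$ the input; $\alpha\leftarrow0$; $\sigma\leftarrow2^{4L}$; $\rho\leftarrow2^{-\lfloor T/5\rfloor}$.
2. **Gossip** (repeat until $\sigma\le2^{-3L}$)
   - (a) Set $M=\sigma/\rho^2$. Let $x_i=r_i/M$ if $\|r_i\|_2\le M$, and $x_i=0$ otherwise.
   - (b) Run Figure 2. Set $r_i\leftarrow r_i-M\hat\mu$ and $\alpha\leftarrow\alpha+M\hat\mu$.
   - (c) Run a mixing phase, and set $\sigma\leftarrow\rho\sigma$.
3. **Query**

   Return the integer vector nearest to $N\alpha$.

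**Fig. 3.** Algorithm at node $i$ for $L$ exact sums

---

SUM splits its list into batches of $L$ coordinates, and runs $b$ batches side by side by concatenating their messages. It repeats Figure 3 a constant number of times for each batch, and takes the majority answer.

The preliminary step elects a leader by Lemma 5. It then applies the same procedure to the leader's indicator, returning the integer nearest to $1/\alpha$ as the value of $N$.

**Lemma 10.** *The preliminary step takes $O(1)$ phases and fails with probability $O(N^{-c-1})$. SUM computes $D$ sums in $O(1+D/(bL))$ phases with $O(bL)$-bit messages. Each batch fails with probability at most $N^{-c-3}$.*

We can now state the main result.

**Theorem 1.** *In the model of Section 2, with probability at least $1-N^{-c}$, the algorithm in Figure 1 uses messages of $O(b\log N)$ bits, and after*
$$O\Big(\log N+\frac N{kb}\Big)$$
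*time units every node outputs exactly $\{(v,f_v):f_v\ge k\}$.*

*Proof.* The algorithm computes $O(K)=O(N)$ sums in four calls. By Lemma 10, this takes $O(1+K/(bL))$ phases, which is fewer than $N^2$. By Lemma 4, the time is $O(L+K/b)$, which is the stated bound. Lemmas 1 and 2 show that $C$ contains every frequent item, and step 2(d) counts each member of $C$ exactly. The failure probabilities add up to $O(N^{-c-1})$. □

**Communication Complexity.** A time unit has at most $N$ transmissions. Taking $b=1$ gives the following.

**Theorem 2.** *With probability at least $1-N^{-c}$, the exact frequent elements with threshold $k$ are found with $O(N(N/k+\log N))$ messages of $O(\log N)$ bits each.*

## 4 Frequent Elements with a Relative Threshold

The preliminary step gives every node the exact value of $N$, so the nodes can run Figure 1 with $k=\lceil\phi N\rceil$.

**Theorem 3.** *In the model of Section 2, with probability at least $1-N^{-c}$, every node outputs exactly $\{(v,f_v):f_v\ge\phi N\}$ after $O(\log N+1/(\phi b))$ time units, using messages of $O(b\log N)$ bits. In particular, it suffices to use either*

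1. *$O(1/\phi+\log N)$ time units and $O(\log N)$-bit messages, or*
2. *$O(\log N)$ time units and $O(1/\phi+\log N)$-bit messages.*

*Proof.* Apply Theorem 1, noting that $N/k\le1/\phi$. For the two special cases, the nodes take $b=1$ and $b=\lceil1/(\phi L)\rceil$, respectively. □

### 4.1 Lower Bound

The lower bound asks only that an algorithm distinguish frequent items from absent ones. It therefore covers the approximate problems of [2], whatever the gap.

**Theorem 4.** *Let $m\ge N^2$, $1\le k\le N/2$ and $B\ge\log N$. Consider a uniform gossip algorithm with messages of at most $B$ bits, in either time model. Suppose that on every input, with probability at least $2/3$, after $\tau$ time units every node reports all items with $f_v\ge k$ and no item with $f_v=0$. Then*
$$\tau=\Omega\Big(\log N+\frac{N\log N}{kB}\Big).$$
*This holds even if the nodes know $N$ and share random bits.*

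*Sketch of proof:* Every node must receive a message, and must learn the names of up to $\lfloor N/k\rfloor$ items. □

Taking $B=\Theta(b\log N)$, we see that Theorem 1 is tight for $N^2\le m\le N^a$ and $k\le N/2$. For the same $m$, Theorem 3 is tight for $1/N\le\phi\le1/3$.

## 5 Extensions

### 5.1 The Most Frequent Element

Let $f^*=\max_vf_v$. The nodes need not know $f^*$, and no gap between the two largest frequencies is required.

**Theorem 5.** *In the model of Section 2, with probability at least $1-N^{-c}$, all nodes learn $f^*$ and all items attaining it in $O(\log N+N/(f^*b))$ time units, using $O(b\log N)$-bit messages.*

*Proof.* Run Figure 1 with $k=\lceil N/(2^jbL)\rceil$ for $j=0,1,\dots$, until the output is nonempty. Run $j$ takes $O(2^jL)$ time, and the process stops no later than the first $j$ with $2^jbL\ge N/f^*$. The times form a geometric series. There are $O(\log N)$ runs, each failing with probability $O(N^{-c-1})$. □

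### 5.2 The Number of Distinct Elements

Let $F_0$ be the number of distinct items, again unknown to the nodes.

**Theorem 6.** *In the model of Section 2, with probability at least $1-N^{-c}$, all nodes learn every nonzero frequency, and hence $F_0$, in $O(\log N+F_0/b)$ time units, using $O(b\log N)$-bit messages.*

*Proof.* For $j=0,1,\dots$, run steps 2(c) and 2(d) of Figure 1 with $s=\min\{2^jbL,N\}$, treating all nodes as survivors. Let $C$ be empty if decoding fails. Stop when the counted frequencies add up to $N$, which happens exactly when $C$ contains every item that is present. By the decoding argument in the proof of Lemma 2, this occurs once $s\ge F_0$. Time and error are bounded as in Theorem 5. □

## A Proofs from Section 3

Besides the usual Chernoff bounds, we use two facts from [23]. *Hoeffding's lemma* states that a mean-zero variable $X$ confined to an interval of length $d$ has $E[e^{\theta X}]\le e^{\theta^2d^2/8}$. *McDiarmid's inequality* states that a function of $n$ independent variables, which changes by at most 1 when one variable changes, falls $d$ below its mean with probability at most $e^{-2d^2/n}$.

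**Proof of Lemma 1 (False Negative).**

If $p=1$, every copy of every item is sampled. Otherwise $pk=c_1L$, and a frequent item has fewer than $pk/2$ sampled copies with probability at most $e^{-pk/8}\le N^{-c-3}$. Take a union bound over the at most $N$ frequent items.

Now consider a cell $(y,j)$ containing a frequent item. If $n_y\ge W$, the cell is marked. Otherwise every cell of group $y$ holds fewer than $W$ sampled nodes, so the digits of $P_y$ are exactly the cell loads. Digit $j$ is then at least $pk/2$, and the cell is again marked. □

**Proof of Lemma 2 (False Positive).**

The first claim holds because step 2(d) is exact.

The sample has at most $2pN\le2c_1LK$ nodes. This is certain if $p=1$, and otherwise fails with probability at most $e^{-pN/3}\le e^{-c_1L/3}\le N^{-c-1}$. Fix such a sample. Under any one function, at most $4N/k\le4K$ cells have load at least $pk/2$. At most $2c_1LK/W=K/g$ groups have $n_y\ge W$, and these contain at most $K$ cells. So each function marks at most $5K$ cells.

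Fix $s=10K$ distinct sampled items. By $s$-wise independence, one function maps them into some set of $5K$ cells with probability at most
$$\binom{Kg}{5K}\Big(\frac5g\Big)^s\le g^{s/2}\Big(\frac5g\Big)^s=\Big(\frac5{\sqrt g}\Big)^s.$$
There are at most $(2ec_1LK/s)^s\le(c_1L)^s$ ways to choose the items. The four functions are independent, so some $s$ items survive with probability at most
$$(625c_1L/g^2)^s\le2^{-(c+1)s}\le N^{-c-1}.$$

Finally, suppose at most $s$ distinct items survive. Their multiplicities form a valid solution in step 2(c), and remain nonzero modulo $q>N$. The difference of two solutions has at most $2s$ nonzero entries, and its first $2s$ power sums vanish. The items are distinct modulo $q>m$, so the corresponding Vandermonde matrix has full column rank, and the difference is zero. The solution is thus unique, and can be found by syndrome decoding [20]. □

**Proof of Lemma 3.**

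By monotonicity we may take the probability to be exactly $1/2$. Let $I$ be the number of informed nodes, and let $\Psi=(N-I)/I$. If a round informs $\Delta$ new nodes, then $\Delta\le I$, and $\Psi$ drops by
$$\frac{N\Delta}{I(I+\Delta)}\ge\frac{N\Delta}{2I^2}.$$
A synchronous round has $E[\Delta]=(N-I)\big(1-(1-\frac1{2N})^I\big)\ge I(N-I)/(4N)$. An asynchronous round has $E[\Delta]=I(N-I)/(2N^2)$. In either model, a time unit multiplies $E[\Psi]$ by at most $e^{-1/8}$. Initially $\Psi\le N$, and $\Psi\ge1/N$ while some node is uninformed. Markov's inequality completes the proof. □

**Proof of Lemma 4.**

Let $G^*=\max_iG_i$. We have $\Pr[G^*\le\frac12\log N]\le e^{-\sqrt N}$ and $\Pr[G^*>(c+2)\log N]\le2N^{-c-1}$. Outside these events, the value $L$ determined by $G^*$ satisfies (1).

Let $\tau_\ell$ be the first tick time at which some node holds $(G^*,\ell)$, so that $\tau_0=0$. We claim that for all $\ell\le2N^2+1$:

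1. every node holds a pair at least $(G^*,\ell)$ by time $\tau_\ell+\Gamma/4$;
2. $\Gamma/2\le\tau_{\ell+1}-\tau_\ell\le2\Gamma$.

By Lemma 3, the first claim fails for a given $\ell$ with probability at most $N^2e^{-\Gamma/32}$. For the second, the first node to reach stage $\ell+1$ must make $\Gamma$ ticks after $\tau_\ell$. By a Chernoff bound, some node does so within time $\Gamma/2$ with probability at most $Ne^{-\Gamma/6}$. The node that entered stage $\ell$ first fails to do so within time $2\Gamma$ with probability at most $e^{-\Gamma/4}$. Since $\Gamma=64(c+6)L$, a union bound proves the claims.

Thus all nodes hold $G^*$ before $\tau_1$. For odd $\ell$, work messages of stage $\ell$ are sent only between $\tau_\ell$ and $\tau_{\ell+1}+\Gamma/4<\tau_{\ell+2}$. All nodes are in stage $\ell$ between $\tau_\ell+\Gamma/4$ and $\tau_{\ell+1}$, an interval of tick length at least $\Gamma/4$.

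It remains to convert tick time to work time. In the synchronous model they alternate. In the asynchronous model, consider all intervals of at least $N$ rounds among the first $N^4$ rounds. Except with probability $e^{-\Omega(N)}$, the numbers of tick rounds and work rounds in each are within a factor 2 of each other. This gives the stated lengths. □

**Proof of Lemma 5.**

For the election, each candidate draws a rank of $(c+4)L$ bits, and all nodes forward the largest rank they have seen. A tie has probability at most $N^22^{-(c+4)L}$. By Lemma 3, the largest rank fails to spread during the core with probability at most $N^2e^{-(c+4)L}$.

For the broadcast we follow [17, 18]. The source cuts its string into $L$ packets, and prefixes each with the corresponding unit vector of $\mathbb F_2^L$. Every node sends a uniformly random $\mathbb F_2$-linear combination of the packets it holds.

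Fix a nonzero $\xi\in\mathbb F_2^L$. Call a node informed if it holds a packet whose prefix is not orthogonal to $\xi$. The source is informed, and an informed node sends such a packet with probability $1/2$. By Lemma 3 and a union bound, all nodes become informed for all $\xi$, except with probability $2^LN^2e^{-(c+4)L}\le N^{-c-1}$. Each node's prefixes then span $\mathbb F_2^L$, so it can decode. □

**Proof of Lemma 6.**

Let $q_0$ be the least prime above $2^{21L}$. For $z\in\mathbb F_{q_0}$, put $H_z(y)=\sum_{j=1}^Ly_jz^{j-1}$. The difference of two short vectors has $\ell_1$ norm at most $18L$, and there are at most $2^L\binom{19L}L\le2^{20L}$ such integer vectors. Each nonzero one defines a nonzero polynomial in $z$, with fewer than $L$ roots. Since $L2^{20L}<q_0$, some $z$ is a root of none of them. Take $H=H_z$ for the least such $z$. □

**Proof of Lemma 7.**

The core of the first phase has at least $40L$ work time units. By a Chernoff bound, every node gets at least 64 opportunities in it, except with probability $Ne^{-5L}$. So all level-0 messages are sent.

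For each $t<T$, draw in advance a sequence of independent uniform nodes. Let its $j$th entry be the destination of the $j$th level-$t$ message sent. Call a node *served at level $t$* if it occurs at least eight times among the first $16N$ entries. By Chebyshev's inequality, this has probability at least $1-16/81>4/5$, independently for different levels.

Changing one entry changes the number of nodes served at a given level, or at all levels, by at most one. The latter number has mean at least $(4/5)^TN\ge2\cdot2^{-T}N$. McDiarmid's inequality therefore gives the following, except with probability $Te^{-\Omega(N)}+e^{-N4^{-T}/(8T)}=O(1/N)$:

1. at least $3N/4$ nodes are served at each level;
2. at least $2^{-T}N$ nodes are served at all levels.

It remains to show that every level carries at least $16N$ messages, since the nodes served at all levels are then complete.

Consider a round in the core of the second phase before which some level has carried fewer than $16N$ messages. Let $t\ge1$ be the lowest such level. At least $3N/4$ nodes have formed a level-$t$ fingerprint, by the first property for level $t-1$. Fewer than $N/4$ of them have sent all 64 copies. Hence at least $N/2$ queues are nonempty. Call any round with this many nonempty queues *busy*.

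At most $64NT$ messages are ever queued. In the synchronous model, there are thus at most $128T$ busy rounds in the core. In the asynchronous model, each busy round of the core sends a message with conditional probability at least $1/2$. So there are fewer than $256NT$ of them, except with probability $e^{-\Omega(N)}$. The core is longer than $256T$ time units, and so contains a round that is not busy. By that round, every level has carried $16N$ messages. □

**Proof of Lemma 8.**

The *parents* of $(i,t)$ are the eight pairs $(j,t-1)$ whose messages were combined to form $F(i,t)$. The parent relation and the choice of $w$ depend neither on the inputs nor on the random variables used in Round.

*The ancestors form trees.* Draw in advance the 64 destinations of each pair $(i,t)$ with $t<T$, whether or not they are used. This gives a layered random multigraph that contains the parent relation. Call node $i$ *tangled* if, for some $t$, two different paths lead from a common vertex to $(i,t)$.

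If $i$ is tangled, there are two paths that split at some level $t_0$ and first meet again at a level $t_1$, followed by a path to $(i,t)$. The levels can be chosen in at most $T^3$ ways, the starting vertex in $N$ ways, and the edge labels in at most $64^{2T}$ ways. For each choice, the two paths first meet at level $t_1$ with probability at most $1/N$, because their last edges are distinct and have independent destinations. So the expected number of tangled nodes is at most $T^32^{12T}$.

By Lemmas 5 and 7, $w$ is tangled with probability at most
$$T^32^{13T}/N+O(1/N)=O(N^{-1/2}).$$
If it is not, then for each $t\le T$ the ancestors of $(w,t)$ form a full 8-ary tree with $8^t$ distinct leaves.

*The leaves are a random sample.* In the first phase, we may assign the $N$ lists of 64 destinations to the nodes by an independent uniform permutation, without changing their distribution. Provided all level-0 messages are sent, the parent relation described in terms of these lists, and the identity of $w$, are independent of this permutation. This is because step 2(b) ignores the order in which level-0 messages arrive.

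Condition on this parent relation and on an untangled $w$. For each $t$, the inputs at the leaves of the tree of $(w,t)$ are a uniform sample without replacement. They can be coupled with $8^t$ independent uniform samples, except with probability $64^t/N$.

*The errors are small.* Define $Y(i,0)=\mathrm{Round}(x_i)$. For $t\ge1$, define $Y(i,t)$ as Round of one quarter of the sum of its parents' vectors, using the same $U$ as in (2). Let $Z(i,t)=Y(i,t)-2^t\mu$. For $t\ge1$, this is one quarter of the sum of the parents' errors, plus a rounding error.

Fix a tree with independent leaves, and a vector $\xi\in\{-1,1\}^L$. Given its argument, Round makes independent mean-zero errors in the $L$ coordinates, each within an interval of length 1. By Hoeffding's lemma, it contributes a factor of at most $e^{\theta^2L/8}$ to the moment generating function of $\langle\xi,Z\rangle$. At a leaf, $\langle\xi,x_i-\mu\rangle$ has mean zero and lies in an interval of length $2\sqrt L$, so it contributes at most $e^{\theta^2L/2}$.

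We claim that every vertex of the tree satisfies
$$E[e^{\theta\langle\xi,Z\rangle}]\le e^{5\theta^2L/8}\quad\text{for all real }\theta.$$
We have just shown this for leaves. At an internal vertex the eight subtrees are independent, so induction bounds the exponent by
$$8\cdot\tfrac58(\theta/4)^2L+\tfrac18\theta^2L=\tfrac7{16}\theta^2L.$$
Taking $\theta=2$ and a union bound over $\xi$ gives
$$\Pr[\|Z\|_1>3L]\le2^Le^{-3.5L}\le N^{-4}.$$
Now sum over the vertices of all $T$ trees, and add the coupling errors. All these vertices have $\|Z\|_1\le3L$, except with probability $O(64^T/N)=O(N^{-4/5})$.

*Decoding is correct.* On this event, the vectors $Y^{(1)},\dots,Y^{(8)}$ of the parents of a tree vertex differ by at most $6L$ in $\ell_1$ norm. Their differences are therefore short. Also,
$$\mathrm{Round}\Big(\tfrac14\sum_jY^{(j)}\Big)=2Y^{(1)}+\mathrm{Round}\Big(\tfrac14\sum_j(Y^{(j)}-Y^{(1)})\Big).$$
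By (2) and induction, $F(i,t)=H(Y(i,t))$ throughout the trees.

Next, $\|Y(w,1)\|_1\le3L+2\sqrt L$, and
$$\|Y(w,t)-2Y(w,t-1)\|_1=\|Z(w,t)-2Z(w,t-1)\|_1\le9L.$$
So step 2(d) recovers $Y_T=Y(w,T)$. Its entries have $O(L)$ bits, so Lemma 5 delivers it to all nodes. Finally, $\|\hat\mu-\mu\|_2\le2^{-T}\|Z(w,T)\|_1\le3L2^{-T}$. The total failure probability is $O(N^{-1/2})\le N^{-1/3}$. □

**Proof of Lemma 9.**

All norms in this proof are Euclidean. Whatever a sender subtracts, a receiver adds, so $\bar r$ is preserved.

Fix a round and its set $S$ of senders. Put $u_i=Q(r_i/2)$ for $i\in S$ and $u_i=0$ otherwise, and let $u=\sum_iu_i$. The destinations are independent and uniform, so the expected potential after the round is
$$\sum_i\big(\|r_i-u_i\|^2+\|u_i\|^2\big)+\frac2N\langle N\bar r-u,u\rangle+\frac1N\sum_{i\ne j}\langle u_i,u_j\rangle.$$
The last two terms add up to at most $2\langle\bar r,u\rangle$.

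For $i\in S$ we have $\|u_i-r_i/2\|\le\|r_i\|/4$. Therefore $\|r_i-u_i\|^2+\|u_i\|^2\le\frac58\|r_i\|^2$ and $\|u_i\|\le\frac34\|r_i\|$. The expected change in potential is thus at most
$$\sum_{i\in S}\Big(-\tfrac38\|r_i\|^2+\tfrac32\|r_i\|\,\|\bar r\|\Big)\le\sum_{i\in S}\Big(-\tfrac14\|r_i\|^2+\tfrac92\|\bar r\|^2\Big).$$

The phase has $O(NL)$ transmissions, so the positive terms contribute $O(NL)\|\bar r\|^2$ in total. Outside the core, we drop the negative terms. Inside the core, they multiply the expected potential by $3/4$ per synchronous round, or by $1-1/(4N)$ per asynchronous round. The core has more than $4L$ time units, so the overall factor is at most $e^{-L}\le1/N$. □

**Proof of Lemma 10.**

Since $T=\Omega(L)$, Figure 3 makes $O(1)$ iterations, of five phases each. We show that, except with small probability, the following invariant holds before each iteration and at the end: all nodes have the same $\alpha$, the mean of the inputs is $\alpha+\bar r$, and $\Phi\le N\sigma^2$. It holds initially, because $\sqrt L\,2^{3L}\le2^{4L}$.

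Assume the invariant, and let $\mu$ be the mean of the $x_i$ in step 2(a). The truncation causes an error of
$$\|\bar r-M\mu\|_2\le\frac1N\sum_{i:\|r_i\|_2>M}\|r_i\|_2\le\frac{\Phi}{NM}\le\rho^2\sigma.$$
We have $3L2^{-T}\le\rho^4$ for large $N$. So Lemma 8 gives $\|M\hat\mu-M\mu\|_2\le\rho^2\sigma$, except with probability $N^{-1/3}$. After step 2(b), therefore, $\|\bar r\|_2\le2\rho^2\sigma$.

Subtracting a common vector leaves $\Phi-N\|\bar r\|_2^2$ unchanged, so at this point $\Phi\le2N\sigma^2$. As $\rho^4\ge1/N$, Lemma 9 gives $E[\Phi']=O(NL\rho^4\sigma^2)$. By Markov's inequality, $\Phi'\le N(\rho\sigma)^2$ except with probability $O(L\rho^2)$. This restores the invariant.

Since $\rho=N^{-\Omega(1)}$, a run of Figure 3 fails with probability at most $N^{-\beta}$ for some constant $\beta>0$. When it succeeds, $\alpha$ is within $\|\bar r\|_2\le\sigma\le N^{-3}$ of the mean. Rounding $N\alpha$ then gives the exact sums. For the leader's indicator the mean is $1/N$, so $|1/\alpha-N|\le2/N$, and rounding gives $N$.

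The repetitions use disjoint work rounds and are independent. At least half of $R$ repetitions fail with probability at most $2^RN^{-\beta R/2}$, which is at most $N^{-c-3}$ for a large constant $R$. Batches run side by side share their destinations, but each batch on its own has the distribution analyzed above.

Finally, we check the message length. Fingerprints, ranks, coded packets, levels and stage numbers have $O(L)$ bits. In a run of Figure 3, each round or subtraction adds $O(L)$ binary digits to the residuals, before or after the binary point. There are polynomially many rounds in $N$, so the exponent sent with $Q$ is polynomially bounded and also has $O(L)$ bits. With $b$ batches, a message has $O(bL)$ bits. □

## B Proofs from Section 4

**Proof of Theorem 4.**

Let $h=\lfloor N/k\rfloor\ge2$, and choose an $h$-element set $S\subseteq[m]$ uniformly at random. Give each of its members to $k$ nodes in a fixed order, and give the smallest member to any remaining nodes. The only correct set of items to report is $S$.

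Draw in advance the schedule, a destination for every opportunity to transmit, and all random bits. These choices are independent of $S$.

Suppose first that $\tau\le\frac12\ln N$. There are at most $\frac12N\ln N$ destinations, so by the coupon collector bound, with probability $1-o(1)$ some node is never a destination. Once the random choices are fixed, that node's output depends only on its own item. It is thus correct for at most $m$ of the $\binom mh\ge\binom m2$ sets. The success probability is $o(1)$, a contradiction. Hence $\tau=\Omega(\log N)$.

Next, node 1 is the destination of $\tau$ opportunities in expectation, and of more than $3\tau$ with probability at most $1/3$. Each opportunity delivers either nothing or a string of at most $B$ bits, which makes $2^{B+1}$ possibilities. So for fixed random choices with at most $3\tau$ such opportunities, node 1 has at most $m2^{3\tau(B+1)}$ possible outputs. It follows that
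$$\frac23\le\frac13+\frac{m\,2^{3\tau(B+1)}}{\binom mh}.$$
Since $h\le N\le\sqrt m$, we have $\binom mh\ge m^{h/2}$, and therefore
$$3\tau(B+1)\ge(h/2-1)\log m-\log3.$$
For $h\ge4$, this gives $\tau=\Omega(N\log N/(kB))$. For $h<4$, that term is $O(1)$, and is covered by the first bound. □
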